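# Server Cloud Scheduling: Short Proofs of the FPTAS and of Unit Size Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Server Cloud Scheduling, precedence-constrained jobs are divided between a free sequential server and a paid cloud of unlimited capacity, with communication delays between the two. Maack, Meyer auf der Heide and Pukrop proved two main theorems about this model. Makespan minimization under a strict budget has an FPTAS if the largest source and sink dividing cut has constant size, and the problem is strongly NP-hard for unit processing times and unit delays. We give short, self-contained proofs of both. The FPTAS is a single pass of list scheduling with trimming, analyzed by one induction. The reduction has a single type of gadget, and shows hardness even when the precedence order is series-parallel.

## 1 Introduction

Moving jobs from a local machine to the cloud buys parallelism at the price of money and communication time. Maack, Meyer auf der Heide and Pukrop [1] modeled this trade-off as the Server Cloud Scheduling problem (SCS). They name two main results, an approximation scheme and a hardness theorem. In this paper we reprove both in full generality by simpler arguments. The only outside result we use is the NP-hardness of 3SAT.

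### 1.1 Problem

An instance of SCS is a directed acyclic graph $G=(\mathcal J,E)$ on $n$ jobs with a unique source $\mathcal S$ and a unique sink $\mathcal T$. Thus every job lies on a path from $\mathcal S$ to $\mathcal T$. A job $j$ takes time $p_s(j)\in\mathbb N_0$ on the server and $p_c(j)\in\mathbb N_0$ in the cloud. The exceptions are $\mathcal S$ and $\mathcal T$, which take time $0$ and must run on the server. Each edge $(i,j)$ carries a delay $c(i,j)\in\mathbb N_0$.

A schedule gives each job a location $loc(j)\in\{s,c\}$ and a completion time $C(j)\in\mathbb N_0$. The job begins at $B(j)=C(j)-p_{loc(j)}(j)$. Let $[P]$ be $1$ if $P$ holds and $0$ otherwise. The schedule is *valid* if:

- a) any two distinct server jobs $i,j$ satisfy $C(i)\le B(j)$ or $C(j)\le B(i)$;
- b) every edge $(i,j)$ satisfies $C(i)+c(i,j)\,[loc(i)\ne loc(j)]\le B(j)$.

Its makespan $mspan$ is $C(\mathcal T)$, and its $cost$ is the sum of $p_c(j)$ over the cloud jobs. One may minimize the makespan under a budget $b$, minimize the cost under a deadline $d$, or decide whether both bounds can be met.

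A *prefix* is a set of jobs that contains $\mathcal S$ and is closed under taking predecessors. The size $\psi$ of the *maximum source and sink dividing cut* is the largest number of edges leaving a prefix.

### 1.2 Results

In Section 2 we assume that $\psi$ is constant. We compute one list of schedules that matches every valid schedule, with no loss in cost and a loss of a factor $1+\varepsilon$ in makespan. This gives the FPTAS [1, Theorem 9]. The same list gives the other two results of [1] for constant $\psi$ in this model: optimal cost with a relaxed deadline [1, Theorem 8], and an approximate Pareto front [1, Section 8].

In Section 3 we prove strong NP-hardness for unit sizes and unit delays [1, Theorem 11], with the additional restriction to series-parallel orders. Table 1 shows what is saved in each proof. We do not revisit the remaining results of [1], such as those on extended chains.

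**Table 1.** Ingredients of the proofs.

| | In [1] | Here |
|---|---|---|
| **FPTAS** | | |
| Progress | time step by time step, filling idle windows | job by job |
| Rounding | scale the instance, then repair the schedule | only to compare schedules, which are always valid |
| Unknown optimum | repeated runs with halved estimates | one run |
| **Hardness** | | |
| Gadgets | anchor chain, variable gadgets, clause gadgets, connection chains | one type, with no edges between gadgets |
| Timing | analyzed for each type of gadget | one inequality |

### 1.3 Related Work

The closest work is [1], whose two main results also appear in Pukrop's thesis [2]. We keep two of its ideas. First, a finished job can be forgotten once all its direct successors are scheduled. Second, completely joined layers of jobs can force work into the cloud, as in the anchor chain of [1].

Keeping one representative of each group of similar states is the trimming technique, which goes back to Ibarra and Kim [3] and was systematized by Woeginger [4]. Angel, Morais and Regnault [5] combine it with a small frontier of jobs for scheduling under memory constraints. Dynamic programming for precedence constraints of bounded width is also well established, see Verriet [6] and Günther, König and Megow [7]. Our contribution in Section 2 is to show that trimming applies directly to list schedules for SCS.

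Our reduction passes through the problem of choosing disjoint intervals, one from each of several given families. Its hardness is classical, see Nakajima and Hakimi [8] and Spieksma [9], and we claim no novelty for the encoding in Lemma 3. The new step is to realize such a choice with unit jobs and unit delays.

## 2 Task Graphs with a Constant Dividing Cut

We build schedules by appending one job at a time. Among partial schedules that look nearly the same to the remaining jobs, we keep only a cheapest one.

### 2.1 The Algorithm

A *partial schedule* is a valid schedule of a prefix $I$. Its *clock* $f$ is the largest completion time on the server. For a complete schedule, the clock is the makespan.

A job of $I$ is *open* if it has a direct successor outside $I$. There are at most $\psi$ open jobs, and they determine $I$. Indeed, if there are none, then $I=\mathcal J$. Otherwise $\mathcal T\notin I$, so every path from $I$ to $\mathcal T$ contains an open job, and $I$ consists of the open jobs and their ancestors.

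Let $j\notin I$ be a job whose predecessors all lie in $I$. To *append $j$ at location $x$*, set $loc(j)=x$ and

$$
C(j)=p_x(j)+\max\Big\{\,f\cdot[x=s],\ \max_{(i,j)\in E}\big(C(i)+c(i,j)\,[loc(i)\ne x]\big)\Big\}. \tag{1}
$$

The result satisfies a) and b), so it is again a partial schedule. Note that (1) reads only the clock and the open jobs.

Let $\varepsilon\in(0,1]$. By decreasing $\varepsilon$ we may assume that $1/\varepsilon$ is an integer. Put $\rho=1+\frac{\varepsilon}{2n}$. The *rank* $r(t)$ of $t\in\mathbb N_0$ is the number of thresholds $1,\rho,\rho^2,\dots$ that are at most $t$. Only $t=0$ has rank $0$, so

$$
r(t')=r(t)\quad\Longrightarrow\quad t'\le\rho\, t. \tag{2}
$$

The *signature* of a partial schedule consists of $r(f)$ and the set of triples $(i,\,loc(i),\,r(C(i)))$ for its open jobs $i$.

**Algorithm 1.**

1. Let $\mathcal L_1$ contain only the partial schedule that runs $\mathcal S$ at time $0$.
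2. For $k=1,\dots,n-1$, append one job in every possible way to every member of $\mathcal L_k$. For each signature that occurs, put one cheapest result into $\mathcal L_{k+1}$.
3. Return $\mathcal L_n$.

**Lemma 1.** *For constant $\psi$, Algorithm 1 runs in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* Let $U$ be the sum of all processing times and delays. Appending $j$ raises the largest completion time by at most one processing time of $j$ plus the delay of one edge into $j$. Hence no computed time exceeds $U$, and at most $R=r(U)+1=O(\frac n\varepsilon\log(U+2))$ ranks occur. So there are at most $R\,(2nR+1)^\psi$ signatures, which bounds the length of every list. Each member of a list has at most $2n$ extensions, and each extension and its signature can be computed in polynomial time. ∎

### 2.2 The Approximation Guarantee

**Lemma 2.** *For every valid schedule $\pi^*$ there is a schedule $\pi\in\mathcal L_n$ with $cost(\pi)\le cost(\pi^*)$ and $mspan(\pi)\le(1+\varepsilon)\,mspan(\pi^*)$.*

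*Proof.* Sort the jobs by start time in $\pi^*$, then by completion time, and break remaining ties by a topological order of $G$. (The tie-breaking takes care of jobs of length zero.) By b), the resulting order $j_1,\dots,j_n$ is topological. By a), each server job begins no earlier than the completion of every server job before it in this order. Let $\pi^*_k$ be the restriction of $\pi^*$ to $j_1,\dots,j_k$. It follows that the completion time $C^*(j_{k+1})$ in $\pi^*$ is at least the right-hand side of (1), evaluated in $\pi^*_k$ for $j=j_{k+1}$ and its location $x$ in $\pi^*$.

Say that a partial schedule is *$\lambda$-close* to $\pi^*_k$ if

- it has the same jobs, and its open jobs have the same locations;
- its cost is no larger;
- its clock and the completion times of its open jobs are each at most $\lambda$ times their values in $\pi_k^*$.

We show by induction that some member of $\mathcal L_k$ is $\rho^k$-close to $\pi^*_k$. This is clear for $k=1$.

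Given such a member for some $k<n$, append $j=j_{k+1}$ at its location in $\pi^*$. Every term in (1) is at most $\rho^k$ times the corresponding term for $\pi^*_k$, so $C(j)\le\rho^k C^*(j)$. In both schedules the cost grows by the same amount, no job other than $j$ becomes open, and the clock moves to the completion time of $j$ if $j$ is on the server and is unchanged otherwise. Hence the extension is $\rho^k$-close to $\pi^*_{k+1}$.

The algorithm keeps a partial schedule with the same signature as this extension and no larger cost. It has the same open jobs at the same locations, and therefore the same jobs. By (2), it is $\rho^{k+1}$-close to $\pi^*_{k+1}$. This completes the induction.

The case $k=n$ proves the lemma, since $\rho^n\le e^{\varepsilon/2}\le1+\varepsilon$. ∎

**Theorem 1.** *For task graphs with constant $\psi$, makespan minimization under a strict budget has an FPTAS.*

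*Proof.* An optimal schedule $\pi^*$ exists, because running everything on the server costs nothing. Return a fastest member of $\mathcal L_n$ of cost at most $b$. Lemma 2, applied to $\pi^*$, gives the guarantee, and Lemma 1 gives the running time. ∎

**Corollary 1.** *For constant $\psi$, the following can be computed in time polynomial in the input length and $1/\varepsilon$:*

1. *for any feasible deadline $d$, a schedule of makespan at most $(1+\varepsilon)d$ whose cost is at most the optimal cost for deadline $d$;*
2. *a set of schedules that matches every point of the Pareto front within a factor $1+\varepsilon$ in makespan and with no loss in cost.*

*Proof.* For the first item, take a cheapest member of $\mathcal L_n$ of makespan at most $(1+\varepsilon)d$. For the second, take all of $\mathcal L_n$. Lemmas 1 and 2 apply in both cases. ∎

**Remark 1.** The running times in [1] are stated as $poly(n,1/\varepsilon)$. To obtain this bound on the number of arithmetic operations, independently of $U$, only the thresholds need to change. Use the $poly(n,1/\varepsilon)$ numbers $y\rho^i$, where $y$ is a positive processing time or delay and $1\le\rho^i\le 2n$. By (1), a computed time $t'>0$ is a sum of at most $2n$ input numbers, so $y\le t'\le2ny$ for its largest summand $y$. Hence some threshold $\gamma$ satisfies $\gamma\le t'<\rho\gamma$, and $r(t)=r(t')$ implies $\gamma\le t$. So (2) still holds for all computed times.

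## 3 Strong NP-Hardness for Unit Sizes and Delays

An order is *series-parallel* if it can be built from single elements by disjoint unions and by placing one order entirely before another.

**Theorem 2.** *The decision variant of SCS is strongly NP-hard, even if all delays are $1$, all jobs other than $\mathcal S$ and $\mathcal T$ have $p_s=p_c=1$, and the precedence order is series-parallel.*

The idea is to choose the deadline so that a path from source to sink can change location only four times. Two changes are spent on entering and leaving the cloud. The other two allow a single visit to the server in between. Each gadget thus selects one time interval on the server, and the budget forces it to select a long one.

### 3.1 From Formulas to Intervals

Let $\phi$ be a 3-CNF formula with $q$ variables and $m\ge1$ clauses, and put $L=18qm+2$. Split $\{2,\dots,L-1\}$ into $2q$ *blocks* of $9m$ consecutive numbers, one block per literal. Split each block into $m$ *cells* of $9$ consecutive numbers, one cell per clause.

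Call the variables and clauses *items*. The *options* of a variable are the blocks of its two literals. The options of a clause are its own cells in the blocks of the literals it contains. The options of an item $v$ are pairwise disjoint and have a common size $w(v)\in\{9,9m\}$. Any two options that intersect share a whole cell.

**Lemma 3.** *The formula $\phi$ is satisfiable if and only if one can choose pairwise disjoint options, one for each item.*

*Proof.* Given a satisfying assignment, let each variable choose the block of its false literal, and let each clause choose its cell in the block of one of its true literals. Conversely, given disjoint options, declare a literal false if its variable chose its block. The cell chosen by a clause then lies in the block of a true literal. ∎

### 3.2 From Intervals to Schedules

Set $d=L+4$. For each item $v$ we create a *thread* of $L$ layers of jobs, numbered $1,\dots,L$. Layer $\ell$ is *thin* if $a<\ell<z$ for some option $\{a,\dots,z\}$ of $v$, and *thick* otherwise. A thin layer has one job, and a thick layer has $d+1$ jobs. Layers $1$ and $L$ are thick, and the maximal runs of thin layers are exactly the interiors of the options of $v$.

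Every job has an edge to every job in the next layer of its thread. The source has an edge to every job in a first layer, and every job in a last layer has an edge to the sink. The sizes of these jobs and all delays are $1$.

Finally, let $K=\sum_v w(v)$ and $b=|\mathcal J|-2-K$. The budget then says that at least $K$ thread jobs run on the server.

**Lemma 4.** *If there are pairwise disjoint options, one for each item, then some valid schedule meets $d$ and $b$.*

*Proof.* Run $\mathcal S$ at time $0$ and $\mathcal T$ at time $d$. In a thread with chosen option $\{a,\dots,z\}$, put one job from each of the layers $a,\dots,z$ on the server and all other jobs in the cloud. A job of layer $\ell$ completes at time $\ell$ plus the following offset.

| Layer | $1,\dots,a-1$ | $a$ | $a+1,\dots,z-1$ | $z$ | $z+1,\dots,L$ |
|---|:-:|:-:|:-:|:-:|:-:|
| Server job | none | 2 | 2 | 2 | none |
| Cloud jobs | 1 | 1 | none | 3 | 3 |

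Along an edge of the thread the offset never falls, and it rises whenever the location changes. Layer $1$ begins at time $1$, and layer $L$ completes at time $d-1$. Hence b) holds. Since the options are disjoint, the $K$ thread jobs on the server complete at distinct times, which gives a). ∎

**Lemma 5.** *If some valid schedule meets $d$ and $b$, then there are pairwise disjoint options, one for each item.*

*Proof.* The server has room for only $d$ unit jobs, so every thick layer contains a cloud job. Any choice of one job per layer of a thread forms a path from $\mathcal S$ to $\mathcal T$. Suppose that such a path changes location $\alpha$ times before its job $j$ in layer $\ell$ and $\beta$ times after it. Every thread job and every change takes one time unit, so

$$
\ell+\alpha\ \le\ C(j)\ \le\ d-(L-\ell)-\beta\ =\ \ell+4-\beta. \tag{3}
$$

We draw three conclusions.

(i) *In total, at most six server jobs lie in first or last layers.* For a server job in layer $1$, take a path through a cloud job of layer $L$. Then $\beta\ge2$, so $C(j)\in\{1,2,3\}$. Symmetrically, a server job in layer $L$ has $C(j)\in\{d-2,d-1,d\}$.

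(ii) *For each $1<\ell<L$, at most one server job in the whole graph has layer number $\ell$.* For such a job, take a path through cloud jobs of layers $1$ and $L$. Then $\alpha,\beta\ge2$, so $C(j)=\ell+2$.

Let $X_v$ be the set of those $\ell$ with $1<\ell<L$ for which layer $\ell$ of thread $v$ contains a server job.

(iii) *No thick layer of thread $v$ lies strictly between two elements of $X_v$.* Otherwise, take a path through the two server jobs and through cloud jobs of that layer and of layers $1$ and $L$. It changes location at least six times, whereas (3) gives $\alpha+\beta\le4$.

By (i), (ii) and the budget, the sets $X_v$ are pairwise disjoint and $\sum_v|X_v|\ge K-6$. By (iii), each $X_v$ has at most two elements or lies within an option of $v$. In both cases $|X_v|\le w(v)$. Since the $w(v)$ sum to $K$, every item satisfies $|X_v|\ge w(v)-6\ge3$. So every $X_v$ lies within an option $O_v$ of $v$.

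The options $O_v$ together cover at least $K-6$ numbers. If two of them intersected, they would share a cell, and at most $K-9$ numbers would be covered. Hence they are pairwise disjoint. ∎

*Proof of Theorem 2.* The instance has at most $(q+m)L(d+1)+2$ jobs and can be built in polynomial time. All its numbers are polynomially bounded. Its order is series-parallel: each thread is a series of antichains, and the threads lie in parallel between $\mathcal S$ and $\mathcal T$. By Lemmas 3, 4 and 5, the bounds $d$ and $b$ can be met if and only if $\phi$ is satisfiable. ∎

## 4 Future Work

The two proofs suggest two questions. **Constant $\psi$:** The exponent in Lemma 1 grows with $\psi$. Is there an approximation scheme whose running time is a function of $\psi$ times a fixed polynomial in the input length and $1/\varepsilon$? **Unit sizes and delays:** The reduction relies on thick layers to force paths into the cloud. It would be interesting to classify the unit case on graphs without such layers, for example when deleting the source and the sink leaves a forest.
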